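# Rank identification and iteration complexity of alternating minimization for square root principal component pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization (AltMin) method of Deng, Li and Zhang solves large square root principal component pursuit (SRPCP) problems efficiently, and the rank of its iterates is observed to settle early. We prove guarantees for the unmodified method under Gaussian noise and a constant fraction of random outliers. After a burn-in time, AltMin identifies the rank and converges linearly to the exact optimal solution, at a rate independent of the dimension, rank, condition number and noise level. For suitable penalty parameters and fixed rank, the burn-in time is polynomial in the entrywise signal-to-noise ratio $K$, the incoherence and the logarithm of the dimension $n$. If the entrywise powers of the signal are incoherent and $K$ is at most a small power of $n$, it is $O(K+\log n)$. A lower bound shows that the linear dependence on $K$ cannot be improved.

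## 1 Introduction

Many data matrices are close to having low rank, apart from dense noise and some grossly corrupted entries. The standard model is
$$D=L_0+S_0+Z_0\in\mathbb R^{n\times n},\tag{1.1}$$
where $L_0$ has rank $r$, $S_0$ is sparse and $Z_0$ is noise. Convex methods for estimating $L_0$ were introduced in [5, 6] and extended to noisy data in [25]. To remove the dependence of the parameters on the noise level, Zhang, Yan and Wright [24] proposed the SRPCP problem
$$\min_{L,S}\ f(L,S):=\|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F .\tag{1.2}$$
Deng, Li and Zhang [10] solve it by the AltMin method
$$S^{k+1}\in\arg\min_S f(L^k,S),\qquad L^{k+1}\in\arg\min_L f(L,S^{k+1}).\tag{1.3}$$
They derive closed forms for both steps and show that a partial SVD suffices when $L^{k+1}$ has low rank. They prove that a cluster point is optimal if its residual is nonzero, but give no rate. Their accelerated implementation relies on the observation that the rank stabilizes quickly, and they leave its explanation open.

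Existing theory does not settle these questions. The rates for alternating minimization in [4] require a smooth coupling term. Results on finite identification and local linear convergence, such as [12, 14, 26], assume nondegeneracy of the solution, and their constants depend on the instance. The local analysis of an $\ell_0$ variant in [16] assumes a contraction condition. The global rates in [2] hold up to a statistical tolerance and use an entrywise constraint. The nonconvex methods in [17, 21] are analyzed with a known rank, prescribed thresholds and an outlier fraction that decreases with $r$. The closest statistical results [7, 23] describe the solutions of related convex programs rather than the iterates of a solver.

AltMin poses two further difficulties. Its thresholds are determined by the current residual, so they could collapse to zero. Also, when it starts from zero, the spectral norm of the error can exceed the singular value threshold by a factor of order $\sqrt n$.

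This paper makes three contributions. First, we prove a global error bound for (1.2) and show that the thresholds never collapse. This gives rank identification and a dimension-free linear rate from every starting point, without assuming non-overfitting or nondegeneracy. Second, we show that the early iterates follow a scalar recursion applied to each entry of $L_0$, and we use it to bound the time before the linear phase begins. Third, we prove a matching lower bound in the signal-to-noise ratio. Thus AltMin scales very well with the dimension, but can be slow on clean data.

Several tools are borrowed. Deriving a rate from an error bound goes back to Luo and Tseng [15]. Our leave-one-out sequences follow the idea used in [1, 7, 11]. Counting sign patterns of low-rank matrices is due to [3], and the use of polynomial approximation to bound ranks appears in [20].

Section 2 states the results. Section 3 establishes the error bound, and Section 4 proves convergence and rank identification. Section 5 treats the burn-in time. Two technical proofs are in the appendices.

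**Notation.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\odot$ for the entrywise product. The map $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The norm $\|X\|_M$ is the minimum, over factorizations $X=UV^T$, of the product of the largest row norms of $U$ and $V$. It satisfies $\|X\|_\infty\le\|X\|_M\le\|X\|_F$ and Schur's inequality $\|X\odot Y\|\le\|X\|_M\|Y\|$. The map $\mathrm{clip}_\tau$ projects each entry onto $[-\tau,\tau]$, and $\mathrm{svt}_t$ soft-thresholds the singular values at $t$. Put
$$E:=S_0+Z_0,\qquad \phi_\tau(L):=L+\mathrm{clip}_\tau(D-L).$$
The map $\phi_\tau$ is nonexpansive in each entry, and $\mathrm{svt}_t$ is nonexpansive in the Frobenius norm.

## 2 Iteration complexity of the AltMin method

### 2.1 Main results

**Assumption 1.** The matrix $L_0$ is deterministic and has rank $r\ge1$. The entries of $Z_0$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The entries of $S_0$ are i.i.d., symmetric, independent of $Z_0$, and nonzero with probability at most $\rho$. Their law is otherwise arbitrary.

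**Assumption 2.** We have $\lambda=\ell/\sqrt n$ and $\mu=m\sqrt n$ for constants $\ell,m>0$. With $\gamma:=m^2/\ell^2$,
$$\rho<\gamma,\qquad m<\tfrac12,\qquad 2m^2+\gamma<1 .$$

For the usual choice $\lambda=1/\sqrt n$, this says $\sqrt{\rho n}<\mu<\sqrt n/2$. Every $\rho<1$ is allowed by some choice of $\ell$ and $m$.

The constants $C,c>0$ and $\vartheta\in(0,1)$ depend only on $(\ell,m,\rho)$, while $c_0,C_0>0$ are absolute. We take $n$ large in terms of $(\ell,m,\rho)$. "With high probability" means with probability at least $1-n^{-10}$.

Consider the orthogonal projector onto the span of the columns of the entrywise powers $L_0^{\odot1},\dots,L_0^{\odot d}$, and the corresponding projector for the rows. Let $\chi_d$ be $n$ times the largest diagonal entry of these two projectors. Thus $\chi_1$ is $r$ times the usual incoherence parameter. Finally, set
$$K:=1+\|L_0\|_\infty/\sigma,\qquad u:=\sigma\sqrt n .$$

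**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\chi_1\le n^{c_0}$. With high probability, the following statements hold.*

*(i) Problem (1.2) has a unique solution $(\widehat L,\widehat S)$, and*
$$\|D-\widehat L-\widehat S\|_F\ge c\sigma n,\qquad \operatorname{rank}\widehat L\le r,\qquad \|\widehat L-L_0\|\le Cu .$$

*(ii) For every $L^0$ there is a finite $T\ge1$ such that, for all $k\ge T$,*
$$\operatorname{rank}L^k\le r,\qquad \|L^k-\widehat L\|_F+\|S^k-\widehat S\|_F\le u\,\vartheta^{\,k-T}.\tag{2.1}$$
*If $\sigma_r(L_0)\ge Cu$, then $\operatorname{rank}L^k=\operatorname{rank}\widehat L=r$ for all $k\ge T$.*

We call the smallest such $T$ the *burn-in time*.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $L^0=0$. With high probability:*

*(i) $T\le n^2K$.*

*Suppose in addition that*
$$16m^2+2\gamma<1\qquad\text{or}\qquad \|L_0\|_\infty\le c\sigma .\tag{2.2}$$
*Then, with high probability:*

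*(ii) both $T$ and $\max_k\operatorname{rank}L^k$ are at most $\big(\chi_1(K\log n)^r\big)^{C_0}$;*

*(iii) if $K\le n^{c_0}$ and $\chi_d\le n^{c_0}$ for $d:=\lceil(K\log n)^2\rceil$, then $T\le C(K+\log n)$.*

The lower bound is deterministic and uses neither assumption.

**Theorem 3.** *Let $\mu\ge4$, and let $I\subseteq\{1,\dots,n\}$ satisfy $1\le|I|\le\mu/(4\lambda)$. Take $L_0=b\,1_I1_I^T$ with $b>0$, $S_0=0$ and any $Z_0$. Then AltMin started from $L^0=0$ satisfies*
$$\|L^k-L_0\|_F\ \ge\ \|L_0\|_F-2k\|Z_0\|_F\qquad\text{for all }k.$$

**Remark 1.** Let $r$ be fixed, and let $K$ and $\chi_1$ be polylogarithmic in $n$. By Theorem 2(ii), accuracy $\varepsilon u$ is reached in $\operatorname{polylog}(n)+O(\log(1/\varepsilon))$ iterations. Each needs only $\operatorname{polylog}(n)$ singular triplets.

**Remark 2.** The condition on $\chi_d$ holds for every $d$ if $L_0$ is block constant and all row and column groups have size at least $n^{1-c_0}$. It also holds with high probability if $L_0$ is a multiple of $XY^T$, the entries of $X,Y\in\mathbb R^{n\times r}$ are independent and uniform on $[-1,1]$, and $2(d+1)^{2r}\le n^{c_0}$. Indeed, the squares of the orthonormal tensor Legendre polynomials of coordinate degree at most $d$ sum to at most $(d+1)^{2r}$. Their empirical Gram matrix is at least $I/2$ by [8, Theorem 1], so $\chi_d\le2(d+1)^{2r}$.

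Now take $|I|=\lfloor\sqrt\gamma\,n/4\rfloor$, $b\ge\sigma$ and Gaussian noise in Theorem 3. Theorem 1 gives $\|L^T-L_0\|_F\le Cu$, and hence $T\ge cK$. This instance is block constant. Therefore **the worst-case burn-in time over the class in Theorem 2(iii) is $\Theta(K)$** for $\log n\le K\le n^{c_0}$.

**Remark 3.** The condition $m<1/2$ is sharp for Theorem 1(i). If $m>1/2$ and $\rho<\gamma<1$, then with probability tending to one every solution has $\|\widehat L-L_0\|_F\ge c\sigma n$; see Section 3.1. This case includes $\lambda=1/\sqrt n$, $\mu=\sqrt{n/2}$. The value $\sqrt n/2$ appears heuristically in [24]. In Table 2 of [10], $\mu$ is adjusted so that the computed rank is close to $r$, and 22 of the 24 reported values lie within 3% of $\sqrt n/2$.

### 2.2 Thresholding form of the updates

Define the residuals $R^k:=D-L^k-S^{k+1}$ and $\tilde R^k:=D-L^{k+1}-S^{k+1}$. Put $s_k:=\|R^k\|_F/\mu$, $t_k:=\|\tilde R^k\|_F/\mu$ and $\tau_k:=\lambda s_k$. The optimality conditions for (1.3) give
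$$R^k=s_kY^k,\quad \tilde R^k=t_k\tilde Y^k,\qquad Y^k\in\lambda\,\partial\|S^{k+1}\|_1,\quad \tilde Y^k\in\partial\|L^{k+1}\|_* ,\tag{2.3}$$
with $\|Y^k\|_F,\|\tilde Y^k\|_F\le\mu$. Hence $S^{k+1}$ has at most $\mu^2/\lambda^2=\gamma n^2$ nonzero entries, and $\operatorname{rank}L^{k+1}\le\mu^2$. The next lemma is proved in Appendix A.

**Lemma 1.** *With probability at least $1-e^{-n}$, we have $\|D-L-S\|_F\ge c\sigma n$ whenever $\operatorname{rank}L\le\mu^2$ and $S$ has at most $\gamma n^2$ nonzero entries.*

Thus $t_k\ge cu$ for all $k$. Likewise $\tau_k\ge c\sigma$ for all $k\ge1$, and also for $k=0$ if $L^0=0$. For these $k$, (2.3) becomes
$$A^k:=D-S^{k+1}=\phi_{\tau_k}(L^k),\qquad L^{k+1}=\mathrm{svt}_{t_k}(A^k),$$
where the thresholds satisfy
$$\frac{\|\mathrm{clip}_{\tau_k}(D-L^k)\|_F}{\tau_k}=\sqrt\gamma\,n,\qquad \frac{\|A^k-\mathrm{svt}_{t_k}(A^k)\|_F}{t_k}=\mu .\tag{2.4}$$
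Both ratios are nonincreasing functions of the threshold.

We use two elementary estimates repeatedly. Let $A=X+N+M$ with $\operatorname{rank}X\le\bar r$ and $\|N\|\le t$. Then, for $x>0$,
$$\|\mathrm{svt}_t(A)-X\|_F\le3\sqrt{\bar r}\,t+\|M\|_F,\qquad \#\{j:\sigma_j(A)>\|N\|+x\}\le\bar r+\frac{\|M\|_F^2}{x^2}.\tag{2.5}$$
The first holds because $\mathrm{svt}_t(X+N)$ has rank at most $\bar r$ and is within $2t$ of $X$ in spectral norm. The second follows from Weyl's inequality.

## 3 An error bound for the SRPCP problem

### 3.1 Properties of the noise

We use the following bound from [13, Section 4]. If an $n\times n$ matrix $N$ has independent centered entries, bounded by $b$ and with variances at most $v$, then for $0<\varepsilon<1$ and $x>0$,
$$\mathbb P\big(\|N\|>(2+\varepsilon)\sqrt{nv}+x\big)\le2n\exp(-c_\varepsilon x^2/b^2).\tag{3.1}$$

The function $v(\tau):=\mathbb E\min\{E_{11}^2/\tau^2,1\}$ is continuous and strictly decreasing. It satisfies $1-\tau/\sigma\le v(\tau)\le\rho+\sigma^2/\tau^2$. So there is a unique $\tau_*$ with $v(\tau_*)=\gamma$, and $c\sigma\le\tau_*\le C\sigma$. Define
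$$t_*:=\tau_*/\lambda,\qquad g:=\sigma n^{-1/3},\qquad N_*:=\mathrm{clip}_{\tau_*}(E),\qquad \Omega:=\{(i,j):|E_{ij}|>\tau_*/2\}.$$
Let $J$ be the indicator matrix of $\{|E_{ij}|>\tau_*\}$, and let $p:=\mathbb EJ_{11}\le\gamma$. The Gaussian part of the noise gives $\mathbb P((i,j)\in\Omega)\le1-3\kappa$ for a constant $\kappa>0$. It also gives $v'(\tau)\le-c/\sigma$ on $[\tau_*/2,2\tau_*]$.

Fix $a\in(2m,1)$. By (3.1) and scalar concentration inequalities, the following hold with probability at least $1-e^{-\sqrt n}$.

- **(E1)** $\|N_*\|\le(m+a/2)\,t_*$. The matrices $1_\Omega-\mathbb E1_\Omega$, $J-\mathbb EJ$, $J\odot\operatorname{sign}(E)$ and $\mathcal P_{\Omega^c}E/\sigma$ have spectral norm at most $C\sqrt n$.
- **(E2)** Every row and column has at most $Cn^{2/3}$ entries with $\big||E_{ij}|-\tau_*\big|\le2g$.
- **(E3)** The difference $\|\mathrm{clip}_\tau(E)\|_F-\sqrt\gamma\,n\tau$ is at least $c\sigma n^{2/3}$ at $\tau=\tau_*-g$, and at most $-c\sigma n^{2/3}$ at $\tau=\tau_*+g$.
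- **(E4)** $\|\mathcal P_{\Omega^c}E\|_F\ge c\sigma n$ and $\|Z_0\|_F\le2\sigma n$. The matrix $S_0$ has at most $(\rho+\gamma)n^2/2$ nonzero entries.

We work on this event and on the event of Lemma 1.

**Lemma 2.** *(i) If $\|L-L_0\|_F\le un^{1/10}$, then $\|\mathrm{clip}_\tau(D-L)\|_F-\sqrt\gamma\,n\tau$ is positive at $\tau_*-g$ and negative at $\tau_*+g$.*

*(ii) If $\|L-L_0\|_M\le g$ and $|\tau-\tau_*|\le g$, then*
$$\phi_\tau(L)=L_0+p(L-L_0)+N'\quad\text{with}\quad\|N'\|\le a\tau/\lambda .$$

*Proof.* Part (i) follows from (E3), since $un^{1/10}=o(\sigma n^{2/3})$.

For (ii), let $\Delta=L-L_0$. Outside the entries counted in (E2), the matrix $\phi_\tau(L)-L_0$ equals
$$N_*+J\odot\Delta+(\tau-\tau_*)\,J\odot\operatorname{sign}(E).$$
On the counted entries the discrepancy is at most $4g$. Its row and column sums, and hence its spectral norm, are at most $Cgn^{2/3}=o(u)$. By (E1) and Schur's inequality, $J\odot\Delta-p\Delta$ and the last displayed term have norm at most $Cg\sqrt n=o(u)$. The bound on $\|N_*\|$ completes the proof. ∎

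We can now justify Remark 3. Let $m>1/2$, and suppose that a solution has $\|\widehat L-L_0\|_F\le\varepsilon\sigma n$ for a small constant $\varepsilon$. More than $\gamma n^2$ entries of $D-\widehat L$ are then nonzero, so the residual $\widehat R$ is nonzero. The argument for Lemma 2(i), with $C\varepsilon\sigma$ in place of $g$, shows that its clipping level is $(1+O(\varepsilon))\tau_*$. Therefore $\|\widehat R-N_*\|_F\le C\varepsilon\sigma n$, and optimality in $L$ gives $\|\widehat R\|\le(1+O(\varepsilon))t_*$. By the Marchenko–Pastur law, however, $N_*$ has $cn$ singular values above $(1+c)t_*$, because $2m>1$. For small $\varepsilon$ this is a contradiction.

### 3.2 Delocalization of thresholded iterates

Call an orthogonal projector $P$ *left $\Lambda$-spread* if
$$\max_i\|Pe_i\|^2\le\Lambda/n\qquad\text{and}\qquad\|\Gamma P\|^2\le1-2\kappa$$
for every diagonal matrix $\Gamma$ formed from a column of $1_\Omega$. Define *right $\Lambda$-spread* using the rows of $1_\Omega$. Both properties pass to projectors onto subspaces.

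**Lemma 3.** *Let $P$ be left and $P'$ be right $\Lambda$-spread, with $\Lambda\le n^{1/4}$. If $(I-P)X(I-P')=0$, then $\|\mathcal P_\Omega X\|_F^2\le(1-\kappa)\|X\|_F^2$.*

*Proof.* Write $X=X_1+X_2$, where $X_1=PX$ and $X_2=(I-P)XP'$ are orthogonal to each other. Arguing by columns for $X_1$ and by rows for $X_2$ gives $\|\mathcal P_\Omega X_j\|_F^2\le(1-2\kappa)\|X_j\|_F^2$. Moreover,
$$(X_1\odot X_2)_{ij}=\langle Pe_i\otimes X_2^Te_i,\ X_1e_j\otimes P'e_j\rangle,$$
so $\|X_1\odot X_2\|_*\le(\Lambda/n)\|X_1\|_F\|X_2\|_F$. The cross term equals $\langle1_\Omega-\mathbb E1_\Omega,X_1\odot X_2\rangle$, which is $o(\|X\|_F^2)$ by (E1). ∎

The next lemma is used twice: to describe the optimal solution, and to follow the early iterates. It requires no contraction, and its target $X^k$ may move. The proof is in Appendix B.

**Lemma 4.** *Fix $a\in(0,1)$, and let $\log n\le H\le n^{3c_0}$ and $\bar k\le H$. Suppose that:*

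- *$X^0,\dots,X^{\bar k}$ are deterministic and $X^k=P_1X^kP_2$, where the projectors $P_1,P_2$ have diagonal entries at most $H/n$;*
- *the entry $\Phi_k(L)_{ij}$ is a deterministic function of $L_{ij}$ and $E_{ij}$ that is 1-Lipschitz in $L_{ij}$;*
- *$N^k:=\Phi_k(X^k)-X^{k+1}$ has centered entries bounded by $H\sigma$;*
- *the numbers $\bar t_k\in[u/H,Hu]$ are deterministic.*

*Define $\bar L^0=X^0$, $\bar A^k=\Phi_k(\bar L^k)$ and $\bar L^{k+1}=\mathrm{svt}_{\bar t_k}(\bar A^k)$. There is an absolute constant $C_*\ge1$ such that, with probability at least $1-e^{-H^3}$, the following hold for every $k<\bar k$ for which $\|N^j\|\le a\bar t_j$ for all $j\le k$.*

*(i) $\|\bar L^{k+1}-X^{k+1}\|_F\le H^{C_*}u$ and $\|\bar L^{k+1}-X^{k+1}\|_M\le H^{C_*}\sigma/\sqrt n$.*

*(ii) If $\|A-\bar A^k\|_F\le\sigma$, then the left and right projectors of $A$ for the singular values above $(1+a)\bar t_k/2$ are left and right $H^{C_*}$-spread.*

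We take $c_0$ small enough that $H^{C_*}\le n^{1/20}$.

### 3.3 The optimal solution

From now on, $\Lambda:=(\chi_1+\log^2n)^{C_*}$.

**Proposition 1.** *With probability at least $1-n^{-11}$, problem (1.2) has a solution $(\widehat L,\widehat S)$ with the following properties. Write $\widehat A=D-\widehat S$, $\widehat R=\widehat A-\widehat L$ and $\hat t=\|\widehat R\|_F/\mu$. Then*
$$|\lambda\hat t-\tau_*|\le g,\qquad\|\widehat L-L_0\|_M\le g,\qquad\|\widehat L-L_0\|\le Cu,\qquad\sigma_{r+1}(\widehat A)\le a\hat t .$$
*The projectors of $\widehat A$ for the singular values above $(2+a)\hat t/3$ are $\Lambda$-spread.*

*Proof.* Call $L$ *regular* if $\|L-L_0\|_M\le g$ and its column and row projectors are $\Lambda$-spread. Let $L,L'$ be regular and $|\tau-\tau_*|\le g$. Both $\phi_\tau(L)$ and $\phi_\tau(L')$ equal $D$ outside $\Omega$. Apply Lemma 3 with the column projector of $L$ and the row projector of $L'$. With $q=\sqrt{1-\kappa}$, this gives
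$$\|\phi_\tau(L)-\phi_\tau(L')\|_F\le q\|L-L'\|_F .\tag{3.2}$$

Put $\Psi_\tau=\phi_\tau\circ\mathrm{svt}_{\tau/\lambda}$, and note that $\|\Psi_\tau(A)-\Psi_{\tau'}(A)\|_F\le Cn|\tau-\tau'|$. Cover $[\tau_*-g,\tau_*+g]$ by a grid of spacing $\sigma n^{-5}$. At each grid point $\bar\tau$, apply Lemma 4 with
$$X^k=L_0,\qquad\Phi_k=\phi_{\bar\tau},\qquad\bar t_k=\bar\tau/\lambda,\qquad H=\chi_1+\log^2n .$$
The matrix $N^k=\mathrm{clip}_{\bar\tau}(E)$ is centered by symmetry, and Lemma 2(ii) at $L=L_0$ bounds its norm. So the iterates $\bar L^k$ with $k\ge1$ are regular. By (3.2), the matrix $A^\circ:=\bar A^{\lfloor\log^2n\rfloor}$ satisfies $\|\Psi_{\bar\tau}(A^\circ)-A^\circ\|_F\le\sigma n^{-4}$.

Let $\tau$ be a point of the interval with $|\tau-\bar\tau|\le\sigma n^{-5}$. By Lemma 4, $\mathrm{svt}_{\tau/\lambda}(A)$ is regular on the ball $\|A-A^\circ\|_F\le\sigma/n$. Thus $\Psi_\tau$ is a $q$-contraction on this ball, and it moves the center by at most $C\sigma n^{-4}$. It therefore has a fixed point $A_\tau$ there. By (3.2), any two fixed points so obtained satisfy
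$$(1-q)\|A_\tau-A_{\tau'}\|_F\le Cn|\tau-\tau'| .$$
Hence $L_\tau:=\mathrm{svt}_{\tau/\lambda}(A_\tau)$ is well defined and continuous on the whole interval.

Since $\|L_\tau-L_0\|_F\le un^{1/10}$, Lemma 2(i) gives a $\hat\tau$ with $\|\mathrm{clip}_{\hat\tau}(D-L_{\hat\tau})\|_F=\sqrt\gamma\,n\hat\tau$. Take $\widehat L=L_{\hat\tau}$ and $\widehat S=D-A_{\hat\tau}$. Then $\hat t=\hat\tau/\lambda$, and
$$\widehat Y:=\widehat R/\hat t=\mu\widehat R/\|\widehat R\|_F\ \in\ \partial\|\widehat L\|_*\cap\lambda\,\partial\|\widehat S\|_1 .$$
So the pair is optimal. Lemma 4(ii) gives the claim on the projectors.

Finally, Lemma 2(ii) yields
$$(1-p)\widehat L+\widehat R=(1-p)L_0+N',\qquad\|N'\|\le a\hat t .$$
As $\|\widehat R\|\le\hat t$, we obtain $\|\widehat L-L_0\|\le Cu$. The singular values of the left side arise from those of $\widehat A$ by multiplying any excess over $\hat t$ by $1-p$. Its $(r+1)$st singular value is at most $a\hat t$, so the same holds for $\widehat A$. ∎

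**Proposition 2.** *For any $(L,S)$, write $\delta=f(L,S)-\min f$, $R=D-L-S$ and $\operatorname{dist}=\|L-\widehat L\|_F+\|S-\widehat S\|_F$. On the event of Proposition 1,*
$$\operatorname{dist}^2\le C(u\,\delta+\Lambda\delta^2).\tag{3.3}$$
*If $S$ is supported in $\Omega$, then also*
$$\operatorname{dist}^2\le C\big(\|L-\widehat L\|+\|R\|_F/\mu\big)\,\delta .\tag{3.4}$$

*Proof.* Let $P,P'$ be the spread projectors of Proposition 1. They have rank at most $r$. Decompose
$$L-\widehat L=V+X_\perp,\qquad X_\perp=(I-P)(L-\widehat L)(I-P')=(I-P)L(I-P'),$$
and write $R=\widehat R+\alpha\widehat Y+R_\perp$ with $R_\perp$ orthogonal to $\widehat Y$. Since $\min f=\langle\widehat Y,D\rangle$,
$$\delta=\big(\|L\|_*-\langle\widehat Y,L\rangle\big)+\big(\lambda\|S\|_1-\langle\widehat Y,S\rangle\big)+\big(\mu\|R\|_F-\langle\widehat Y,R\rangle\big).$$
The matrix $\widehat Y$ is block diagonal with respect to $P,P'$, and its complementary block has norm at most $(2+a)/3$. Outside $\Omega$ we have $\widehat S=0$ and $|\widehat Y_{ij}|\le3\lambda/4$. The three nonnegative terms above therefore give
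$$\|X_\perp\|_*\le C\delta,\qquad\|\mathcal P_{\Omega^c}S\|_1\le C\sqrt n\,\delta,\qquad\|R_\perp\|_F^2\le2\delta\|R\|_F/\mu .\tag{3.5}$$

Let $V'=V+\alpha\widehat Y$ and $z=\|V\|_F+|\alpha|\sqrt n$. Outside $\Omega$, $\hat t\,\widehat Y$ equals $E-(\widehat L-L_0)$. We also have $\operatorname{rank}V\le2r$ and $\|\widehat L-L_0\|_F\le C\sqrt r\,u$. Hence (E1) and (E4) imply
$$\|\mathcal P_{\Omega^c}\widehat Y\|_F\ge c\sqrt n,\qquad|\langle V,\mathcal P_{\Omega^c}\widehat Y\rangle|\le C\sqrt r\,\|V\|_F .$$
Together with Lemma 3, these give $\|\mathcal P_{\Omega^c}V'\|_F^2\ge cz^2$. In addition, $\|V'\|_F\le Cz$ and $\|V'\|_\infty\le C\sqrt{\Lambda/n}\,z$.

Now $V'+X_\perp+R_\perp+(S-\widehat S)=0$. Taking the inner product with $\mathcal P_{\Omega^c}V'$ bounds $z$, and yields
$$\operatorname{dist}\le C\Big(\|X_\perp\|_F+\|R_\perp\|_F+\sqrt{\Lambda/n}\,\|\mathcal P_{\Omega^c}S\|_1\Big).$$
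For (3.4), use (3.5) and $\|X_\perp\|_F^2\le\|L-\widehat L\|\,\|X_\perp\|_*$. For (3.3), use $\|R\|_F\le\mu\hat t+\operatorname{dist}$ to get
$$\operatorname{dist}^2\le C(\Lambda\delta^2+u\delta+\delta\operatorname{dist}/\mu),$$
and absorb the last term by Young's inequality. ∎

## 4 Convergence analysis and rank identification

*Proof of Theorem 1.* Part (i) follows from Proposition 1, and (3.3) gives uniqueness.

For (ii), put $\delta_k=f(L^k,S^k)-\min f$ and $\delta_k'=f(L^k,S^{k+1})-\min f$. Then $\delta_{k+1}\le\delta'_k\le\delta_k$. For $k\ge1$, Lemma 1 shows that $\|Y^k\|_F=\|\tilde Y^{k-1}\|_F=\mu$. By (2.3),
$$\delta_k-\delta_k'\ \ge\ \langle Y^k,R^k-\tilde R^{k-1}\rangle+\mu^2(t_{k-1}-s_k)\ =\ \tfrac12t_{k-1}\|Y^k-\tilde Y^{k-1}\|_F^2 .$$
The pair $(\tilde Y^{k-1}-Y^k,0)$ is a subgradient of $f$ at $(L^k,S^{k+1})$. So $\delta_k'\le\|Y^k-\tilde Y^{k-1}\|_F\|L^k-\widehat L\|_F$. Since $t_{k-1}\ge cu$,
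$$(\delta_k-\delta_{k+1})\,\|L^k-\widehat L\|_F^2\ \ge\ cu\,(\delta_k')^2 .\tag{4.1}$$
Applying (3.3) at $(L^k,S^{k+1})$, we obtain
$$\delta_k-\delta_{k+1}\ge c\min\{\delta_{k+1},\,u/\Lambda\}.\tag{4.2}$$

Let $T_0$ be the first $k\ge1$ with $\delta_k\le u/\Lambda$. By (4.2),
$$T_0\le k+1+C\Lambda\delta_k/u\qquad\text{for every }k\ge1.\tag{4.3}$$
For $k\ge T_0$, (4.2) gives $\delta_{k+1}\le\delta_k/(1+c)$. By (3.3), the distance to the solution is then at most $C\Lambda^{-1/2}u\,\vartheta^{k-T_0}$, with $\vartheta=(1+c)^{-1/2}$. Since $\Lambda\ge\log n$, this proves the distance bound in (2.1).

It also shows that $\|A^{k-1}-\widehat A\|_F=o(u)$ and $t_{k-1}=\hat t+o(u)$. As $\sigma_{r+1}(\widehat A)\le a\hat t$, we conclude that $\operatorname{rank}L^k\le r$. Hence $T\le T_0$. The last claim follows from $\|L^k-L_0\|\le Cu$ and part (i). ∎

## 5 Bounds on the burn-in time

In this section $L^0=0$.

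### 5.1 A scalar recursion for the early iterates

Choose large constants $C_1,C_2,C_3,C_4$, in this order, and set
$$k_1=\lceil C_2(K+\log n)\rceil,\qquad k_2=k_1+\lceil C_3\log n\rceil,\qquad d=\lceil(K\log n)^2\rceil,$$
$$\bar r=\min\{\chi_d,(d+1)^r\},\qquad Q=C_4k_2K\sqrt{\bar r}.$$
Assume in this subsection that $Q\le n^{1/10}$. Every linear combination of $L_0^{\odot1},\dots,L_0^{\odot d}$ has rank at most $\bar r$.

A *schedule* is a sequence $(\bar\tau_k,\bar t_k)_{0\le k<k_2}$ in which $\bar\tau_k$ and $\lambda\bar t_k$ are integer multiples of $\sigma n^{-5}$ in $[\sigma/C_1,C_1K\sigma]$. There are at most $\exp(Ck_2\log n)$ schedules. A union bound over them will handle the dependence of the actual thresholds on the data.

**Lemma 5.** *For every schedule there are linear combinations $X^0,\dots,X^{k_2}$ of $L_0^{\odot1},\dots,L_0^{\odot d}$ such that $X^0=0$, $X^k=L_0$ for $k\ge k_1$, and*
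$$\|X^k-L_0\|_\infty\le\|L_0\|_\infty+\sigma n^{-5},\qquad\|\mathbb E\phi_{\bar\tau_k}(X^k)-X^{k+1}\|_\infty\le2\sigma n^{-5}.$$
*The matrix $X^k$ depends only on $\bar\tau_0,\dots,\bar\tau_{k-1}$.*

*Proof.* Let $\psi_\tau(x)=x+\mathbb E\,\mathrm{clip}_\tau(E_{11}-x)$, so that $\mathbb E\phi_\tau(X)=L_0+\psi_\tau(X-L_0)$ entrywise. This function is odd, and $\psi_\tau'(x)=\mathbb P(|E_{11}-x|>\tau)\in[0,1]$. Define $F_0(x)=x$ and $F_{k+1}=\psi_{\bar\tau_k}\circ F_k$.

For $x\ge0$ and $\tau\ge\sigma/C_1$,
$$x-\psi_\tau(x)\ge(1-\rho)\int_0^x\mathbb P\big(|(Z_0)_{11}-y|\le\sigma/C_1\big)\,dy\ge c\min\{x,\sigma\}.$$
So, if $C_2$ is large, $|F_k|\le\sigma n^{-5}$ on $[-K\sigma,K\sigma]$ for all $k\ge k_1$.

The derivative $\psi_\tau'$ is the convolution of a $[0,1]$-valued function with the Gaussian density. Hence $\psi_\tau$ is entire, with
$$|\psi_\tau'(x+iy)|\le e^{y^2/(2\sigma^2)},\qquad|\operatorname{Im}\psi_\tau(x+iy)|\le|y|\,e^{y^2/(2\sigma^2)}.$$
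Start in the strip $|y|\le\sigma/(2\sqrt{k_2})$. As long as the imaginary part has not doubled, each step multiplies it by at most $e^{1/(2k_2)}$. It therefore never doubles, and $|F_k'|\le2$ on the strip for all $k\le k_2$.

The strip contains the Bernstein ellipse of $[-K\sigma,K\sigma]$ with parameter $\varrho=1+1/(2K\sqrt{k_2})$, and $|F_k|\le4K\sigma$ there. By Bernstein's theorem [19, Theorem 8.2], the degree-$d$ Chebyshev truncation $\pi_k$ of $F_k$ has error at most
$$8K\sigma\varrho^{-d}/(\varrho-1)\le\sigma n^{-5}$$
on the interval. The polynomial $\pi_k$ is odd. Replace it by $0$ when $k\ge k_1$, and set $X^k=L_0+\pi_k(-L_0)$ entrywise. The claims follow because $|F_k(x)|\le|x|$ and $\psi_\tau$ is 1-Lipschitz. ∎

For a schedule, define
$$\Phi_k(L)=\phi_{\bar\tau_k}(L)+X^{k+1}-\mathbb E\phi_{\bar\tau_k}(X^k),\qquad N^k=\Phi_k(X^k)-X^{k+1}.$$
Thus $N^k$ is $\mathrm{clip}_{\bar\tau_k}(D-X^k)$ minus its mean.

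**Proposition 3.** *Assume (2.2). There is a constant $a'<1$ such that, with probability at least $1-n^{-11}$, the thresholds $(\tau_k,t_k)$ of AltMin round to a schedule for which, for all $k<k_2$,*
$$\|N^k\|\le a'\bar t_k,\qquad t_k\le C\sqrt n\,\tau_k,\qquad\|L^{k+1}-X^{k+1}\|_F\le Qu,\qquad\operatorname{rank}L^{k+1}\le CQ^2 .$$

*Proof.* Let $V_{ij}$ be the variance of $N^k_{ij}$, and fix a small constant $\varepsilon>0$. By (3.1) and Hoeffding's inequality, we may assume the following for all schedules and all $k$:
$$\|N^k\|\le(2+\varepsilon)\sqrt{n\max V_{ij}}+\varepsilon u,$$
and both $\|N^k\|_F^2$ and $\|\mathrm{clip}_{\bar\tau_k}(D-X^k)\|_F^2$ are within $\sigma^2n^{3/2}$ of their means. Each event fails with probability at most $2n\exp(-cn/K^4)$, which suffices for the union bound.

We prove by induction that $\|L^k-X^k\|_F\le(k/k_2)Qu$. Note that $Qu=o(\sigma n)$.

*The entrywise threshold.* Lemma 1 gives $\tau_k\ge c\sigma$. By (2.4) and (E4),
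$$\sqrt\gamma\,n\tau_k\le\sqrt{(\rho+\gamma)/2}\;n\tau_k+2\sigma n+2K\sigma n,$$
so $\tau_k\le CK\sigma$. These constants do not depend on $C_1$. Round $\tau_k$ to $\bar\tau_k$, which determines $X^{k+1}$ and $N^k$. Then
$$A^k=X^{k+1}+N^k+M^k,\qquad\|M^k\|_F\le\|L^k-X^k\|_F+\sigma .\tag{5.1}$$

*The variance profile.* Write $\tau=\bar\tau_k$, $x=(X^k-L_0)_{ij}$ and $w=\mathbb E\min\{|E_{11}|,2\tau\}^2\ge c\sigma^2$. Comparison with the constant $\mathrm{clip}_\tau(-x)$ gives $V_{ij}\le w$.

Suppose $|x|\le\tau$. Given $|E_{ij}|=y$, the variable $\mathrm{clip}_\tau(E_{ij}-x)$ takes two equally likely values. They differ by
$$\min\{y,\tau+x\}+\min\{y,\tau-x\}\ge\min\{y,2\tau\},$$
so $V_{ij}\ge w/4$. If instead $|x|>\tau$, then $\mathbb E\,\mathrm{clip}_\tau(E_{ij}-x)^2\ge\tau^2/2$. By (2.4) and the induction hypothesis, the fraction of such entries is at most $2\gamma+o(1)$.

Put $t^\circ=\|N^k\|_F/\mu$. Under the first alternative in (2.2), we obtain $t^\circ\ge cu$ and
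$$\frac{\|N^k\|}{t^\circ}\le\frac{4m}{\sqrt{1-2\gamma}}+O(\varepsilon).$$
Under the second alternative, use that the standard deviation of $\mathrm{clip}_\tau(E_{11}-x)$ is 1-Lipschitz in $x$ and at least $c\sigma$ at $x=0$. This gives $t^\circ\ge cu$ and
$$\|N^k\|/t^\circ\le2m+O(\varepsilon+\|L_0\|_\infty/\sigma).$$
In either case $\|N^k\|\le(1-3\varepsilon)t^\circ$, provided $\varepsilon$ and the constant in (2.2) are small.

*The singular value threshold.* Let $t=(1\pm\varepsilon)t^\circ$. By (2.5) and (5.1),
$$\Big|\,\|A^k-\mathrm{svt}_t(A^k)\|_F-\mu t^\circ\Big|\le3\sqrt{\bar r}\,t+2\|M^k\|_F=o(\mu t^\circ).$$
Monotonicity in (2.4) now gives $|t_k-t^\circ|\le\varepsilon t^\circ$. Since $t^\circ\le2n\tau/\mu$, the first two claims follow. For large $C_1$, the rounded thresholds lie in the range allowed in a schedule.

Finally, (2.5) shows that the error grows by at most $3\sqrt{\bar r}\,t_k+\sigma\le Qu/k_2$, which completes the induction. It also gives the rank bound, because $t_k-\|N^k\|\ge cu$. ∎

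### 5.2 Upper bounds

*Proof of Theorem 2.* (i) We have
$$\delta_1\le f(0,\widehat S+\widehat L)-\min f\le\lambda\|\widehat L\|_1\le CnKu .\tag{5.2}$$
By (4.3), $T\le C\Lambda nK\le n^2K$.

(ii) Both $Q$ and $\Lambda$ are bounded by absolute powers of $\chi_1(K\log n)^r$. If $Q>n^{1/10}$, the claim follows from (i) and the trivial rank bound $n$.

Otherwise, Proposition 3 bounds the ranks up to step $k_1$. It also shows that $X:=L^{k_1}-\widehat L$ has rank at most $CQ^2$ and Frobenius norm at most $CQu$. Using $\mu\|R\|_F\le\|R\|_F^2/(2\hat t)+\mu^2\hat t/2$ with $R=\widehat R-X$, we get
$$\delta_{k_1+1}\le f(L^{k_1},\widehat S)-\min f\le2\|X\|_*+\frac{\|X\|_F^2}{2\hat t}\le CQ^2u .$$
By (4.3), $T\le k_1+C\Lambda Q^2$.

For $k>k_1$, (3.3) bounds the distance to the solution by $C\sqrt\Lambda\,Q^2u=o(\mu u)$. Hence $t_{k-1}=\hat t+o(u)$. Applying (2.5) with $\sigma_{r+1}(\widehat A)\le a\hat t$ gives $\operatorname{rank}L^k\le r+C\Lambda Q^4$.

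(iii) For small $c_0$, we have $H:=\chi_d+d\le n^{3c_0}$ and $Q\le n^{1/10}$. There are at most $e^{H^2}$ schedules. We may therefore apply Lemma 4 to all of them, with $a'$ in place of $a$.

Take the schedule from Proposition 3. In each step, rounding and the correction in $\Phi_k$ contribute at most $C\sigma n^{-4}$ in Frobenius norm. By nonexpansiveness, $\|L^k-\bar L^k\|_F\le\sigma n^{-3}$. For $k_1\le k<k_2$ we have $X^k=L_0$, so Lemma 4(i) gives
$$\|L^k-L_0\|_M\le g,\qquad\|L^k-L_0\|_F\le un^{1/10}.$$
By Lemma 2(i) and (2.4), $|\tau_k-\tau_*|\le g$. Hence $s_k,t_k\le Cu$, and $S^{k+1}$ is supported in $\Omega$. By Lemma 2(ii),
$$\|L^{k+1}-L_0\|\le t_k+\|A^k-L_0\|\le p\|L^k-L_0\|+Cu .$$
Thus $\|L^k-\widehat L\|\le Cu$ from step $k_1+C\log n$ onward.

For these $k$, combining (3.4) with (4.1) gives $\delta_{k+1}\le\delta_k/(1+c)$. In view of (5.2), a further $C\log n$ steps bring $\delta_k$ below $u/\Lambda$. None of these constants depends on $C_3$. So $T\le T_0\le k_2$ when $C_3$ is large. ∎

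### 5.3 A lower bound

*Proof of Theorem 3.* Let $G=1_I1_I^T/|I|$, a rank-one matrix of unit Frobenius norm. Let $\Pi$ be the orthogonal projection onto $G^\perp$, and put $\zeta=\|Z_0\|_F$. Consider an iteration $j$ at which $\langle L^j,G\rangle\le\|L_0\|_F$. Write $L=L^j$, $S=S^{j+1}$ and $L^+=L^{j+1}$, and drop the index in (2.3).

The matrix $\bar S=L_0-\langle L,G\rangle G$ is a nonnegative multiple of $G$, and $\Pi L=\bar S-S+Z_0-R$. By (2.3),
$$\langle\bar S-S,R\rangle\le\lambda s(\|\bar S\|_1-\|S\|_1)\le\lambda s|I|\langle G,\bar S-S\rangle=\lambda s|I|\langle G,R-Z_0\rangle .$$
Since $\lambda s|I|\le\|R\|_F/4$, we get $\langle\Pi L,R\rangle\le-\frac34\|R\|_F^2+\frac54\zeta\|R\|_F$. Hence
$$\|\Pi(L+R)\|_F^2\le\|\Pi L\|_F^2-\tfrac14\|R\|_F^2+\tfrac{25}4\zeta^2 .$$

Next, $L+R=L^++\tilde R$ and $|\langle G,\tilde R\rangle|\le t$. Therefore
$$\langle\Pi L^+,\tilde R\rangle=t\|L^+\|_*-\langle L^+,G\rangle\langle G,\tilde R\rangle\ge0,$$
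which gives $\|\Pi L^+\|_F^2\le\|\Pi(L+R)\|_F^2-\|\Pi\tilde R\|_F^2$.

If the hypothesis holds for all $j<k$, summing these inequalities yields
$$\sum_{j<k}\Big(\tfrac14\|R^j\|_F^2+\|\Pi\tilde R^j\|_F^2\Big)\le\tfrac{25}4k\zeta^2 .$$
We also have $|\langle R,G\rangle|\le\lambda s|I|\le\|R\|_F/4$. As $\mu\ge4$, we have $|\langle\tilde R,G\rangle|\le\|\Pi\tilde R\|_F/\sqrt{15}$. By the Cauchy–Schwarz inequality,
$$\langle L^k,G\rangle=\sum_{j<k}\langle R^j-\tilde R^j,G\rangle\le\Big(\frac54+\frac5{2\sqrt{15}}\Big)k\zeta\le2k\zeta .$$
By induction this holds whenever $2k\zeta\le\|L_0\|_F$. For these $k$, the theorem follows from $\|L^k-L_0\|_F\ge\langle L_0-L^k,G\rangle$. For larger $k$ it is trivial. ∎

## 6 Conclusion

Under a standard random model, the AltMin method identifies the rank and converges to the SRPCP solution at a dimension-free linear rate. On the class in Theorem 2(iii), its burn-in time is $O(K+\log n)$, and the dependence on $K$ is optimal.

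Several questions remain open. For a general incoherent matrix of fixed rank, including one with Gaussian factors, our bound with polylogarithmic dependence on $n$ is polynomial rather than linear in $K$. Condition (2.2) is stronger than the sharp condition $m<1/2$, and the exponents $c_0$ and $C_0$ have not been optimized. The analysis also assumes square matrices and exact solution of the subproblems.

## Appendix A. Proof of Lemma 1

Choose $\varepsilon>0$ with $2m^2+\gamma+3\varepsilon<1$, and condition on $S_0$. Divide $\mathbb R$ into $B$ intervals of equal $\mathcal N(0,\sigma^2)$ mass, where $B$ is a large constant. The *pattern* of a matrix records the interval containing each entry.

By Warren's theorem [22], $M$ quadratic polynomials in $N\le M$ variables have at most $(16eM/N)^N$ sign patterns, zeros included. Write $L=UV^T$ with $U,V\in\mathbb R^{n\times\lfloor\mu^2\rfloor}$. It follows that the matrices $L-L_0-S_0$ have at most $(CB)^{2m^2n^2}$ patterns.

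A fixed pattern agrees with that of $Z_0$ in at least $(1-\gamma-2\varepsilon)n^2$ places with probability at most $2^{n^2}B^{-(1-\gamma-2\varepsilon)n^2}$. For large $B$, no pattern does so, except with probability $e^{-n^2}$.

Choose $\eta>0$ so that a Gaussian entry lies within $\eta\sigma$ of an endpoint with probability at most $\varepsilon/2$. Except with probability $e^{-cn^2}$, at most $\varepsilon n^2$ entries of $Z_0$ do so.

Suppose that $\|D-L-S\|_F<\eta\sqrt\varepsilon\,\sigma n$. Then at most $\varepsilon n^2$ residual entries exceed $\eta\sigma$ in absolute value. Discard these entries, the entries near endpoints, and the support of $S$. At least $(1-\gamma-2\varepsilon)n^2$ entries remain, and on them $Z_0$ and $L-L_0-S_0$ have the same pattern. This is a contradiction. ∎

## Appendix B. Proof of Lemma 4

In this appendix, $x\lesssim y$ means that $x/y$ is at most an absolute power of $H$. Only finitely many exponents occur, and none depends on $k$. We take $c_0$ so small that every quantity $\lesssim n^{-1/2}$ below is $o(1)$. Put $a_j=a+j(1-a)/10$, so that $a_5=(1+a)/2$.

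We use two standard facts. First, let $w_j$ be independent and centered with $|w_j|\le b$, and let $x_j$ be fixed Euclidean vectors. By [18, Theorem 3.5],
$$\Big\|\sum_jw_jx_j\Big\|\le2H^{3/2}\,b\,\Big(\sum_j\|x_j\|^2\Big)^{1/2}\tag{B.1}$$
except with probability $2e^{-2H^3}$. We apply this three times for each step and each row or column, conditionally on the other rows or columns. The total failure probability is at most $e^{-H^3}$.

Second, let $P$ be the left projector of $A$ for the singular values above $y$. Let $\tilde P$ be that of $\tilde A$ for the singular values above $x<y$. The Davis–Kahan theorem [9], applied to the symmetric dilations, gives
$$\|(I-\tilde P)P\|\le\|A-\tilde A\|/(y-x).\tag{B.2}$$
The same holds for right projectors.

**Step 1: leave-one-out sequences.** Fix a row $i$ and set $L^{0,i}=X^0$. Let $B^{k,i}$ be $\Phi_k(L^{k,i})$ with its $i$th row replaced by that of $X^{k+1}$, and put $L^{k+1,i}=\mathrm{svt}_{\bar t_k}(B^{k,i})$. This sequence is independent of row $i$ of $E$. Define column sequences in the same way; all arguments below apply to them too.

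Write $X=X^{k+1}$, $B=B^{k,i}$ and $t=\bar t_k$. Let $w^T$ be row $i$ of $N^k$, and let $N'=N^k-e_iw^T$. Then
$$B=X+N'+M',\qquad\|N'\|\le at,\qquad\|M'\|_F\le\|L^{k,i}-X^k\|_F .$$
The matrix $\bar A^k$ has a similar decomposition, and $\operatorname{rank}X\le H$. Summing (2.5) over at most $H$ steps gives
$$\|\bar L^{k+1}-X\|_F\lesssim u,\qquad\|L^{k+1,i}-X\|_F\lesssim u,\qquad\|B-X\|\lesssim u .\tag{B.3}$$

Let $\Pi_1,\Pi_2$ be the left and right projectors of $B$ for the singular values above $a_1t$. Their rank is $\lesssim1$ by (2.5). Since $e_i^TB=e_i^TP_1X$, every matrix $W$ satisfies
$$\|e_i^TBW\|\lesssim n^{-1/2}\big(\|BW\|+u\|W\|\big).$$
Apply this to the contraction $W$ for which $BW=B-\mathrm{svt}_t(B)$, to $W=I-\Pi_2$, and to $W=\Pi_2B^\dagger$. We obtain
$$\|e_i^T(L^{k+1,i}-X)\|\lesssim\sigma,\qquad\|e_i^TB(I-\Pi_2)\|\lesssim\sigma,\qquad\|\Pi_1e_i\|\lesssim n^{-1/2}.\tag{B.4}$$

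**Step 2: restoring the row creates no new large singular value.** Let $B_0$ be $B(I-\Pi_2)$ with row $i$ set to zero. Then $\|B_0\|\le a_1t$. The matrix $B_0-N'-M'$ has rank $\lesssim1$ and spectral norm $\lesssim u$, so $\|B_0-N'\|_F\lesssim u$. Define
$$G_0=(a_2^2t^2I-B_0^TB_0)^{-1},\qquad G_1=(a_2^2t^2I-N'^TN')^{-1}.$$
The resolvent identity gives $\|G_0-G_1\|_F\lesssim u^{-2}$. Both matrices are independent of $w$. By (B.1) and $\|w\|\le at$,
$$|w^T(G_0-G_1)w|\lesssim n^{-1/2}.$$
On the other hand, $\|N^k\|\le at$ implies
$$ww^T\preceq a^2t^2I-N'^TN'\preceq(a/a_2)^2G_1^{-1},$$
so $w^TG_1w\le(a/a_2)^2$. Thus $w^TG_0w<1$. Because row $i$ of $B_0$ is zero, this means $\|B_0+e_iw^T\|<a_2t$. By (B.4), $\|B(I-\Pi_2)+e_iw^T\|\le a_3t$.

Now put
$$\tilde B^i=\Pi_1B\Pi_2+(I-\Pi_1)(B+e_iw^T)(I-\Pi_2).$$
Its second block has norm at most $a_3t$. Hence $\tilde B^i$ and $B$ have the same singular triplets above $a_3t$, and $\mathrm{svt}_t(\tilde B^i)=L^{k+1,i}$. By (B.1) and (B.4),
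$$\|B+e_iw^T-\tilde B^i\|_F\le\|\Pi_1e_i\|\,\|w\|+\|\Pi_2w\|\lesssim\sigma .\tag{B.5}$$

**Step 3: the sequences stay close.** We have
$$\bar A^k-(B+e_iw^T)=\big[\Phi_k(\bar L^k)-\Phi_k(L^{k,i})\big]+e_ie_i^T\big[\Phi_k(L^{k,i})-\Phi_k(X^k)\big].$$
The last term has norm $\lesssim\sigma$ by (B.4) at the previous step, and it vanishes for $k=0$. With (B.5), this gives
$$\|\bar L^{k+1}-L^{k+1,i}\|_F\le\|\bar A^k-\tilde B^i\|_F\le\|\bar L^k-L^{k,i}\|_F+H^{O(1)}\sigma .$$
The added term was bounded without using the distance between the two sequences. We may therefore sum over the steps to get
$$\|\bar L^{k+1}-L^{k+1,i}\|_F\le\|\bar A^k-\tilde B^i\|_F\lesssim\sigma .\tag{B.6}$$

**Step 4: spread projectors.** Let $A$ be either a matrix within $\sigma$ of $\bar A^k$, or one of the matrices $\tilde B$ from a row or column sequence. Let $P$ be its left projector for the singular values above $a_4t$. For each row $i$, (B.2) and (B.6) give $\|(I-\Pi_1)P\|\lesssim n^{-1/2}$, where $\Pi_1$ belongs to that row's sequence. By (B.4), $\|Pe_i\|\lesssim n^{-1/2}$. The column sequences give the same bound for right projectors.

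In particular, the right projector $\Pi$ of $B^{k,i}$ for the singular values above $a_4t$ satisfies $\|\Pi e_j\|\lesssim n^{-1/2}$ for all $j$. It is independent of the diagonal matrix $\Gamma$ formed from row $i$ of $1_\Omega$. Applying (B.1) with $x_j=\Pi e_je_j^T\Pi$ gives
$$\|\Pi(\Gamma-\mathbb E\Gamma)\Pi\|_F\lesssim n^{-1/2}.$$
Thus $\|\Gamma\Pi\|^2\le1-3\kappa+o(1)$. If $P'$ is the right projector of $A$ for the singular values above $a_5t$, then $\|(I-\Pi)P'\|=o(1)$ by (B.2). Hence $\|\Gamma P'\|^2\le1-2\kappa$. The argument for left projectors is symmetric, and (ii) follows.

**Step 5: the factorization norm.** Let $\Xi=\bar L^{k+1}-X$. By (B.4) and (B.6), all its rows and columns have norm $\lesssim\sigma$. Let $P$ be the column projector of $\bar L^{k+1}$. Since $(I-P)\Xi=-(I-P)X$ and $X=XP_2$,
$$\Xi=P\Xi+\Xi P_2-P\Xi P_2 .$$
The rows of $P$ and $P_2$ have norm $\lesssim n^{-1/2}$, and $\|\Xi\|\lesssim u$ by (B.3). Each of the three terms therefore has $\|\cdot\|_M$ norm $\lesssim\sigma/\sqrt n$. Together with (B.3), this proves (i). ∎
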